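# Phase Transitions in the Accuracy of Variational Bayes for Bernoulli Mixtures of Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the variational Bayes (VB) posterior is from the Bayes posterior in a Bernoulli mixture with redundant components, when the dimension $M$ grows with the sample size $N$. We assume that $M/\log N\to\kappa\in(0,\infty]$, that $M=N^{o(1)}$, and that the true components are separated and nondeterministic. The numbers of components and the hyperparameters are fixed, and VB means the global minimizer of the variational free energy. For finite $\kappa$, we give an explicit formula for the $\log N$ coefficient of the Bayes free energy of the redundant components. Outside a countable set of critical $\kappa$, the Kullback–Leibler error of VB has three regimes. It grows like $\log N$, or it converges to one of a sequence of explicit positive constants, or it vanishes once the labels are symmetrized. We also plant a cluster of bounded size whose parameters follow a symmetric Beta distribution. VB with the matching Beta hyperparameter extracts it down to the information-theoretic detection limit, and no other value of this hyperparameter does so.

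## 1 Introduction

Bernoulli mixtures are a basic tool for clustering binary vectors such as images and documents. They are often trained by variational Bayes (VB) learning with more components than necessary. This raises two questions. How accurate is the VB posterior? And which hyperparameters find small clusters without creating false ones?

Kaji, Watanabe and Watanabe [1] studied the VB free energy under a Dirichlet hyperparameter $a$ and a Beta hyperparameter $b$. They drew a phase diagram in $(a,b)$ and suggested making both small to extract small clusters; see also [2]. For mixtures of exponential families, the VB free energy was bounded in [3], its leading term was identified in [4], and limit laws were derived in [5]. The Bayes free energy and posterior were studied in [6–8].

All of these works fix the dimension $M$. For small $a$, a redundant component then costs $a\log N$ in VB and at most $(a/2)\log N$ in Bayes learning, so the error of VB diverges. In applications, however, $N$ is far smaller than $2^M$. For growing dimension, the accuracy of VB has been determined up to constant factors for topic models and mixed membership block models [9], and degeneracy of Bayesian clustering is known when $N$ is fixed [10]. To our knowledge, the error of VB in a redundant mixture of growing dimension has not been determined.

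In this paper we determine it for $M/\log N\to\kappa\in(0,\infty]$ and $M=N^{o(1)}$, with separated nondeterministic true components and noncritical $\kappa$. The phase boundaries of [1] move to infinity with $M$, and the optimal VB posterior empties the redundant components for every fixed $(a,b)$. The Bayes posterior, in contrast, has new phase transitions, infinitely many when $a$ is small. Beyond the last one, VB is asymptotically exact up to relabeling. The same thresholds give the size of the smallest detectable cluster, which leads to a design rule for $b$.

The proofs adapt several known tools:

- the detection boundary of sparse mixtures and truncated second moments [11–13];
- likelihood ratio bounds [14, 15];
- comparison with a planted model [16];
- the transfer of exponential posterior bounds to VB [17].

We use neither the theorems nor the consistency condition of [1].

## 2 Bernoulli mixture

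For $x\in\{0,1\}^M$ and $\theta=(\pi,\mu_1,\dots,\mu_K)$, let
$$B(x|\mu)=\prod_{m=1}^M\mu_m^{x_m}(1-\mu_m)^{1-x_m},\qquad p(x|\theta)=\sum_{k=1}^K\pi_kB(x|\mu_k).$$
Under the prior $p(\theta)$, the mixing ratio $\pi$ follows $\mathrm{Dir}(a,\dots,a)$ and each $\mu_{km}$ follows $\mathrm{Beta}(b,b)$, all independently. For samples $X=(x_1,\dots,x_N)$ and hidden labels $Z=(z_1,\dots,z_N)$, put
$$p(X,Z,\theta)=p(\theta)\prod_{n=1}^N\pi_{z_n}B(x_n|\mu_{z_n}).$$
The Bayes free energy is
$$F(X)=-\log\sum_Z\int p(X,Z,\theta)\,d\theta .$$

## 3 Variational Bayes algorithm

For a distribution $q(Z,\theta)$, define
$$\bar F[q]=E_q\log\frac{q(Z,\theta)}{p(X,Z,\theta)}=F(X)+\mathrm{KL}\big(q\,\|\,p(Z,\theta|X)\big).\tag{1}$$
The VB free energy $\bar F(X)$ is the minimum of (1) over products $q=q_1(Z)q_2(\theta)$. The minimum is attained, because optimizing $q_2$ leaves a continuous function of $q_1$ on a simplex. A *VB posterior* is any global minimizer, and our statements hold for every choice of it.

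A VB posterior is a fixed point of the following two steps.

**VB e-step.** The labels are independent under $q_1$, and
$$r_{nk}=q_1(z_n=k)\propto\rho_{nk}=\exp E_{q_2}\log\{\pi_kB(x_n|\mu_k)\}.$$

**VB m-step.** With $N_k=\sum_nr_{nk}$ and $\nu_{km}=\sum_nr_{nk}x_{nm}$,
$$q_2=\mathrm{Dir}(a+N_1,\dots,a+N_K)\prod_{k,m}\mathrm{Beta}(b+\nu_{km},\,b+N_k-\nu_{km}).$$

Whenever $q_1$ is given by the e-step,
$$-\bar F[q]=\sum_n\log\sum_k\rho_{nk}-\mathrm{KL}(q_2\|p(\theta)).\tag{2}$$

## 4 Main Results

**Assumption (A).** The samples are independent and follow $p^*(x)=\sum_{j=1}^{K_0}\pi_j^*B(x|\mu_j^*)$. The numbers $K>K_0\ge1$, $a,b>0$ and $\pi_j^*>0$ are fixed. As $N\to\infty$:

1. $M/\log N\to\kappa\in(0,\infty]$ and $\log M=o(\log N)$.
2. All $\mu^*_{jm}$ lie in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$.
3. The empirical distribution of the columns $u^{(m)}=(\mu^*_{1m},\dots,\mu^*_{K_0m})$ converges weakly to a distribution $\xi$ with $\xi(u_i\ne u_j)>0$ for $i\ne j$.

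Put $L=K-K_0$, and let $F_0(X)$ be the Bayes free energy of the model with $K_0$ components. The $L$ components with the smallest $\pi_k$ (for VB, the smallest $N_k$) are called *redundant*.

We need two families of constants. For $y\in\{0,1\}^k$ with $|y|$ ones, let
$$m_b(y)=E\,v^{|y|}(1-v)^{k-|y|},\qquad v\sim\mathrm{Beta}(b,b).$$
Define
$$H^*=\min_j\int-\tfrac12\log\{u_j(1-u_j)\}\,d\xi(u),\qquad D_k(b_0,b)=H^*+\frac1k\sum_{y\in\{0,1\}^k}m_{b_0}(y)\log m_b(y),$$
and write $D_k=D_k(b,b)$. The increments of the entropy of an exchangeable sequence do not increase, and here the second is smaller than the first. Hence
$$0\le D_1<D_2<\cdots,\qquad D_k\to D_\infty=H^*-\psi(2b+1)+\psi(b+1),$$
where $\psi$ is the digamma function. Let $n_*$ be the number of $k\ge1$ with $D_k<1/\kappa$, where $1/\infty=0$.

**Noncriticality Condition (G).** $1/\kappa\notin\{D_1,D_2,\dots,D_\infty\}$.

Next, for $\tau\in[0,1]^{K_0}$ with $|\tau|=\sum_j\tau_j\le1$, define
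$$A_\tau(v,u)=v^{1+|\tau|}\prod_ju_j^{-\tau_j}+(1-v)^{1+|\tau|}\prod_j(1-u_j)^{-\tau_j},$$
$$I(\tau)=-\int\log E_{v\sim\mathrm{Beta}(b,b)}\Big[A_\tau(v,u)^{-a/(1+|\tau|)}\Big]\,d\xi(u),$$
$$\lambda=\min_\tau\Big\{\frac a{1+|\tau|}+\kappa I(\tau)\Big\}\quad(\kappa<\infty),\qquad \kappa_c=\sup_{\tau\ne0}\frac{a|\tau|}{(1+|\tau|)I(\tau)}.\tag{3}$$

Appendix A.1 shows that $1/D_\infty\le\kappa_c<\infty$. It also shows that $\kappa_c=1/D_\infty$ for all sufficiently small $a$, and that $\kappa_c\to\infty$ as $a\to\infty$. By (3), $a/2<\lambda<a$ for $\kappa<\kappa_c$, and $\lambda=a$ for $\kappa\ge\kappa_c$. Moreover $\lambda\to a/2$ as $\kappa\to0$. If $\kappa>\kappa_c$, then $n_*$ is finite.

**Theorem 1** Assume (A) and (G). Then
$$\bar F(X)=F_0(X)+La\log N+\log\frac{K_0!\,\Gamma(K_0a)}{\Gamma(Ka)}+o_p(1),$$
and every redundant component of the VB posterior has $N_k=o_p(1)$.

**Theorem 2** Assume (A).

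1. If $\kappa<\infty$, then
$$F(X)=F_0(X)+L\lambda\log N+o_p(\log N).$$
If $\kappa<\kappa_c$, then for each $\epsilon>0$ the posterior probability that $\min_k\pi_k\ge N^{-\lambda/a-\epsilon}$ tends to one in probability.

2. If $\kappa>\kappa_c$ and (G) holds, then
$$\bar F(X)-F(X)=\log\frac{K!}{L!}+L\log\binom{a+n_*}{n_*}+o_p(1).$$
Under the Bayes posterior, the numbers of samples in the redundant components, listed in label order, are asymptotically independent. Each takes the values $k=0,\dots,n_*$ with probabilities proportional to $\Gamma(a+k)/k!$.

The proofs are in the Appendix. The term $\log(K!/L!)$ only reflects that VB selects one labeling. To remove it, let $\bar q$ be the average of the VB posterior $q$ over all relabelings, and put
$$\Delta=\mathrm{KL}\big(\bar q\,\|\,p(Z,\theta|X)\big).$$

**Theorem 3** Assume (A) and (G). The following limits hold in probability.

1. If $\kappa<\kappa_c$, then $\Delta/\log N\to L(a-\lambda)>0$.
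2. If $\kappa>\kappa_c$ and $D_n<1/\kappa<D_{n+1}$ with $n\ge1$, then $\Delta\to L\log\binom{a+n}{n}>0$.
3. If $\kappa>\kappa_c$ and $1/\kappa<D_1$, then $\Delta\to0$.

For sufficiently small $a$, every $n\ge1$ occurs in case 2.

(Proof) The Bayes posterior is invariant under relabeling, so
$$\bar F-F=\Delta+\mathrm{KL}(q\|\bar q),\qquad 0\le\mathrm{KL}(q\|\bar q)\le\log K!.$$
Case 1 now follows from Theorems 1 and 2.

Let $\kappa>\kappa_c$. By (15) in the Appendix, $q$ gives mass $1-o_p(1)$ to one of $K!/L!$ disjoint relabeled copies of a set. The mass of this copy under $\bar q$ is at most $L!/K!$. Hence $\mathrm{KL}(q\|\bar q)\ge\log(K!/L!)-o_p(1)$, and Theorem 2 gives the upper bound on $\Delta$.

The event that all redundant components are empty has $\bar q$-probability $1-o_p(1)$ and posterior probability $\binom{a+n_*}{n_*}^{-L}+o_p(1)$. This gives the lower bound. The last claim follows from $\kappa_c=1/D_\infty$. (Q.E.D.)

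We now turn to small clusters. Fix $s\ge2$ and $b_0>0$. In the *planted model*, the sampling in (A) is changed on a uniformly random set $P$ of $s$ indices. The samples in $P$ are drawn independently from $B(x|\mu^\circ)$, where the coordinates of $\mu^\circ$ are independent $\mathrm{Beta}(b_0,b_0)$ variables.

**Theorem 4** Consider the planted model.

1. If $D_s(b_0,b_0)<1/\kappa$, the total variation distance between the laws of $X$ with and without the cluster tends to zero. No method can detect the cluster.
2. If $D_s(b_0,b_0)>1/\kappa$, $b=b_0$ and (G) holds, VB extracts the cluster exactly. One component satisfies $\sum_n|r_{nk}-1_{\{n\in P\}}|=o_p(1)$, and $L-1$ others satisfy $N_k=o_p(1)$.
3. If $\max_{k\le s}D_k(b_0,b)<1/\kappa$, VB misses the cluster: $r_{nk}=o_p(1)$ for all $n\in P$ and all redundant $k$.

For $b\ne b_0$, Gibbs' inequality and the monotonicity of $D_k(b_0,b_0)$ give
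$$\max_{k\le s}D_k(b_0,b)<D_s(b_0,b_0).$$
Thus $b=b_0$ is the only value that reaches the detection limit, and $a$ does not affect the threshold. In this regime, the small $b$ suggested in [1] is optimal when the cluster is nearly deterministic, that is, when $b_0$ itself is small.

## 5 Example

We illustrate the theorems by evaluating their constants. Let every $\mu^*_{jm}$ be $0.2$ or $0.8$, let $b=1$, and let $a$ be small enough that $\kappa_c=1/D_\infty$. Then $H^*=\log2.5$. Theorem 3 gives the following diagram, with thresholds rounded to two decimals.

| $\kappa=\lim M/\log N$ | Samples in a redundant component (Bayes) | Error $\Delta$ of VB |
|---|---|---|
| above 4.48 | none | $0$ |
| 3.98 to 4.48 | at most 1 | $L\log(1+a)$ |
| 3.69 to 3.98 | at most 2 | $L\log\{(1+a)(2+a)/2\}$ |
| steps accumulating at 2.40 | at most $n$ | $L\log\binom{a+n}n$ |
| below 2.40 | $N\pi_k$ exceeds a power of $N$ | $\sim L(a-\lambda)\log N$ |

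Now plant a pair of samples with $b_0=1$. It is undetectable for $\kappa<3.98$. For $3.98<\kappa<4.48$, VB extracts it with $b=1$ and misses it with $b=0.1$.

## 6 Conclusion

Under (A) and away from the critical values, we determined the error of VB in a redundant Bernoulli mixture. VB becomes exact up to relabeling precisely when $\kappa>\kappa_c$ and $1/\kappa<D_1$. With a matching Beta prior, it also extracts a planted cluster down to the detection limit.

The results concern the global minimizer, not the convergence of the iteration. We have not treated deterministic large components, or the constant-order behavior at the critical values.

## References

1. D. Kaji, K. Watanabe, S. Watanabe. Phase transition of variational Bayes learning in Bernoulli mixture. *Australian Journal of Intelligent Information Processing Systems* 11(4), 2010.
2. D. Kaji, S. Watanabe. Two design methods of hyperparameters in variational Bayes learning for Bernoulli mixtures. *Neurocomputing* 74, 2011.
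3. K. Watanabe, S. Watanabe. Variational Bayesian stochastic complexity of mixture models. *NIPS* 18, 2005.
4. C. Wang, Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746.
5. T. M. Pham, D. Le, N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309.
6. J. Rousseau, K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73, 2011.
7. K. Yamazaki, D. Kaji. Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures. *Neural Networks* 44, 2013.
8. T. Watanabe, S. Watanabe. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884.
9. C. Zhong, S. Mukherjee, B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
10. N. K. Chandra, A. Canale, D. B. Dunson. Escaping the curse of dimensionality in Bayesian model-based clustering. *JMLR* 24, 2023.
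11. Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
12. D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
13. S. Kotekal. Statistical limits of sparse mixture detection. arXiv:2104.02507.
14. W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 1995.
15. S. Ghosal, J. K. Ghosh, A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.
16. L. Zdeborová, F. Krzakala. Statistical physics of inference: thresholds and algorithms. arXiv:1511.02476.
17. K. Ray, B. Szabó. Variational Bayes for high-dimensional linear regression with sparse priors. *JASA* 117, 2022.

## Appendix: Proofs of Theorems 1, 2 and 4

Positive constants $c,C$ do not depend on $N$ and may change from line to line. "Whp" means with probability tending to one. By (A),
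$$\log N\le CM,\qquad M^C=N^{o(1)},\qquad \|\mu_i^*-\mu_j^*\|^2\ge cM\quad(i\ne j).$$

Sections A.2 and A.3 cover both sampling models. We condition on $P$, and set $P=\emptyset$ and $s=0$ under (A). Since $p^*(x)\ge\gamma^M$, the planted samples increase a likelihood ratio against $p^*$ by a factor of at most $e^{CM}$. We write $p^*(X_S)=\prod_{n\in S}p^*(x_n)$, and $E^*$ for expectation under $p^*$.

### A.1 The constant $\kappa_c$

We have $A_\tau(v,u)=Ee^Y$, where $x\sim\mathrm{Bernoulli}(v)$ and
$$Y=\sum_j\tau_j\log\frac{B(x|v)}{B(x|u_j)}\le|\tau|\log\frac1\gamma .$$
Jensen's inequality gives $\log A_\tau\ge\sum_j\tau_j\mathrm{KL}(v\|u_j)\ge0$. For $v\in[\gamma/4,\gamma/2]$, the two values of $Y$ differ by an amount of order $|\tau|$, so the gap in Jensen's inequality is at least $c|\tau|^2$.

Also $\min_j\int E_v\mathrm{KL}(v\|u_j)\,d\xi=D_\infty$. Hoeffding's lemma, applied to $\log A_\tau\in[0,C|\tau|]$, therefore gives
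$$I(\tau)\ge\frac a{1+|\tau|}\big\{D_\infty|\tau|+(c-Ca)|\tau|^2\big\},$$
with $c,C$ independent of $a$. Thus $\kappa_c\le1/D_\infty$ for small $a$. Since $I$ is continuous and positive away from $0$, we also get $\kappa_c<\infty$ for every $a$.

For the minimizing $j$, we have $I(\epsilon e_j)/\epsilon\to aD_\infty$ as $\epsilon\to0$, so $\kappa_c\ge1/D_\infty$. Finally, $\min_vA_{e_1}(v,u)=1$ implies $I(e_1)=o(a)$ as $a\to\infty$, so $\kappa_c\to\infty$.

### A.2 Localization

From now on, $j$ indexes the first $K_0$ components and $l$ indexes the other $L$. Let $\phi$ consist of the $\mu_j$ and the normalized weights $\pi'_j=\pi_j/(1-\sum_l\pi_l)$. Put
$$t_l=\frac{N\pi_l}{1-\sum_{l'}\pi_{l'}},\qquad |t|=\sum_lt_l .$$
Under the prior, $\phi$ is independent of $(t_l,\mu_l)_l$ and has the prior $p(\phi)$ of the $K_0$-component model.

Let $U$ be the set of $\phi$ whose coordinates are all within $M^6/\sqrt N$ of the true value $\phi^*$. With $\zeta=M^8/\sqrt N$, for all $\phi\in U$, $j$ and $x$,
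$$\Big|\frac{\pi_j'B(x|\mu_j)}{\pi_j^*B(x|\mu_j^*)}-1\Big|\le\zeta.\tag{4}$$
Define
$$\Xi=\int_Up(X|\phi)p(\phi)\,d\phi,\qquad c_N=\frac{\Gamma(Ka)}{\Gamma(K_0a)}N^{-La},\qquad Q(Z,d\theta)=\frac{p(X,Z,\theta)\,d\theta}{c_N\Xi}.$$
Let $\Omega(T)=\{\phi\in U,\ \max_lt_l\le T\}$. For $T\le\sqrt N$, this set has $K!/L!$ disjoint relabeled copies.

**Lemma 1** For every $\beta>0$ there is $T_0=N^{1/2-c}$ such that, whp, the complement of the relabeled copies of
$$\Omega_0=\{\|\phi-\phi^*\|\le M^3/\sqrt N,\ \max_lt_l\le T_0\}$$
has $Q$-mass at most $e^{-\beta M}$. This also holds for $L=0$. Consequently,
$$e^{-F_0}=K_0!\,\Xi\,(1+o_p(1)),\qquad e^{-F}=c_N\Xi\Big\{\frac{K!}{L!}Q(\Omega(T_0))+o_p(1)\Big\}.\tag{5}$$

(Proof) *Step 1: a lower bound on $\Xi$.* Consider the cube of side $N^{-1/2}$ centered at $\phi^*$. On it, the $\chi^2$ divergence from the true joint law of $(x,z)$ is at most $CM/N$. By (4), $\log\{p(x|\phi)/p^*(x)\}$ then has mean and second moment $O(M/N)$. Jensen's inequality over the cube and Chebyshev's inequality give, whp,
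$$\Xi\ge p^*(X)N^{-K_0M/2}e^{-CM}.\tag{6}$$

*Step 2: Hellinger distance.* Put $h(\theta)^2=\sum_x(\sqrt{p(x|\theta)}-\sqrt{p^*(x)})^2$ and $\varepsilon^2=M^3/N$. Round every $\pi_k$, $\mu_{km}$ and $1-\mu_{km}$ up to a multiple of $N^{-3}$. This produces at most $e^{CM^2}$ functions $f\ge p(\cdot|\theta)$, and
$$\sum_x\sqrt{fp^*}\le1-h(\theta)^2/2+1/N.$$
Apply Markov's inequality to $\prod_{n\notin P}\sqrt{f(x_n)/p^*(x_n)}$ and take a union bound. Whp, $p(X|\theta)\le p^*(X)e^{-cM^3}$ for all $\theta$ with $h(\theta)>\varepsilon$. By (6), these $\theta$ have $Q$-mass at most $e^{-M^2}$. Assume $h(\theta)\le\varepsilon$ from now on.

*Step 3: one component near each true one.* By Hoeffding's inequality, the hyperplane bisecting $\mu$ and $\mu'$ separates $B(\cdot|\mu)$ from $B(\cdot|\mu')$ with both errors at most $e^{-\|\mu-\mu'\|^2/2}$.

Intersect the half-spaces on the side of $\mu_j^*$ over all $k$ with $\|\mu_k-\mu_j^*\|>C_1$, and compare the probabilities of this set under $p^*$ and $p(\cdot|\theta)$. For large $C_1$, we find a component with weight at least $c_1>0$ within distance $C_1$ of $\mu_j^*$. After relabeling, $1-\sum_l\pi_l\ge c_1$, and $\phi$ lies in the compact set
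$$\Phi=\{\pi_j'\ge c_1,\ \|\mu_j-\mu_j^*\|\le C_1\text{ for all }j\}.$$

Let $g(x)\in\mathbb R^{K_0(M+1)}$ have $j$-th block $(1,x-\mu_j^*)$ if $\mu_j^*$ is the true center nearest to $x$, and zero otherwise. Ties are broken by a fixed rule.

On $\Phi$, the mean $E_\phi g$ equals $(\pi_j'(1,\mu_j-\mu_j^*))_j$ plus a misclassification error. This error is affine in each $\mu_{jm}$. It is $O(e^{-cM})$ even when one coordinate is moved to $0$ or $1$, so its gradient is $O(e^{-cM})$. Therefore
$$\|E_\phi g-E_{\phi'}g\|\ge c\|\phi-\phi'\|\qquad(\phi,\phi'\in\Phi).\tag{7}$$

*Step 4: near duplicates.* Let $\mathcal B$ be the set of remaining $\theta$ for which $\|\mu_l-\mu_j^*\|^2\le\delta M$ for some $l,j$.

We have $\|g\|^2\le M+1$ and $M\varepsilon\to0$. Hence the covariance of $g$ has bounded operator norm under $p^*$, and also under $p(\cdot|\theta)$. Let $\bar g$ be the average of $g$ over the unplanted samples. Then $\|\bar g-E^*g\|^2$ has mean at most $(M+1)/(N-s)$ and variance $O(M/N^2)$. So the event
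$$\mathcal E=\{\|\bar g-E^*g\|^2\le2M/N\}$$
holds whp.

Put $y(\theta)=\|E_\theta g-E^*g\|\le C\sqrt M\varepsilon$. Bernstein's inequality in the direction $E_\theta g-E^*g$ gives
$$\Pr\nolimits_\theta(\mathcal E)\le e^{CM-cNy(\theta)^2}.$$
Fix $(t_l,\mu_l)_l$ and let $\phi_1$ minimize $y$ over $\Phi$. By (7), $y\ge c\|\phi-\phi_1\|$. All but boundedly many $\mu$-coordinates of $\phi_1$ lie in $[\gamma/2,1-\gamma/2]$. Each of these contributes a factor of at most $C/\sqrt N$ to $\int e^{-cN\|\phi-\phi_1\|^2}p(\phi)d\phi$.

The prior probability of $\|\mu_l-\mu_j^*\|^2\le\delta M$ is at most $\omega(\delta)^M$, where
$$\omega(\delta)=e\sup_uE_ve^{-(v-u)^2/\delta}\to0\quad(\delta\to0).$$
Therefore
$$E\Big[1_{\mathcal E}\int_{\mathcal B}\frac{p(X|\theta)}{p^*(X)}p(\theta)d\theta\Big]\le e^{CM}\omega(\delta)^MN^{-K_0M/2},$$
with $C$ independent of $\delta$. For small $\delta$, Markov's inequality and (6) give $Q(\mathcal B)\le e^{-2\beta M}$ whp.

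*Step 5: the remaining parameters.* Let $\pi_l=w$ be the largest of the last $L$ weights. By (7), $\|\phi-\phi^*\|\le C\sqrt M(\varepsilon+w)$. Hence, for every $x$,
$$\sum_j\pi_jB(x|\mu_j)\ge\{1-CM(\varepsilon+w)\}p^*(x).$$
Since $\theta\notin\mathcal B$, there is a set $E$ with $B(E|\mu_l)\ge1/2$ and $p^*(E)\le e^{-\delta M/2}$. Thus
$$\frac w2-CM(\varepsilon+w)e^{-\delta M/2}\le p(E|\theta)-p^*(E)\le2\varepsilon e^{-\delta M/4}+\varepsilon^2 .$$
It follows that $Nw\le N^{1/2-c}$, and then that $\|\phi-\phi^*\|\le CM^2/\sqrt N$. (Q.E.D.)

### A.3 The redundant components

Let $S_l=\{n:z_n=l\}$ and $S=\bigcup_lS_l$. We call $(\mu_l,S_l)_l$ a *configuration*, and now write $\mu=(\mu_l)_l$. Put
$$R_{\mu_l}(x)=\frac{B(x|\mu_l)}{p^*(x)},\qquad V(S_l)=N^{-|S_l|}\int\prod_{n\in S_l}R_{\mu_l}(x_n)\,p(\mu_l)\,d\mu_l,$$
so that $V(\emptyset)=1$. Define the measures
$$\sigma(dt,d\mu)=\prod_l\frac{t_l^{a-1}}{\Gamma(a)}p(\mu_l)\,dt_l\,d\mu_l,\qquad W=\sigma(dt,d\mu)\,e^{-|t|}\prod_l\prod_{n\in S_l}\frac{t_lR_{\mu_l}(x_n)}N .$$
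Write $W_T(E)=W(E\cap\{\max_lt_l\le T\})$, and write $W_T$ when $E$ is the whole space.

Summing $W$ over the disjoint sets $S_l$ gives $e^{\ell}\sigma$, where
$$\ell(t,\mu)=\sum_n\log(1+w(x_n))-|t|,\qquad w=\frac1N\sum_lt_lR_{\mu_l}.$$
Without planted samples, $Ee^{\ell(t,\mu)}\le1$.

**Lemma 2** Let $E$ be a set of configurations.

(a) If $T\le N^{1/2-c}$, then uniformly in $E$ and $X$,
$$(1-o(1))W_{T/2}(E)\le Q(\Omega(T)\cap E)\le(1+o(1))W_{2T}(E).$$
A different bound $T$ may be used for each $l$.

(b) Let $T\ge1$, let the sets $P_l\subset P$ be disjoint, and let $E$ be a condition on the $\mu_l$ and the unordered samples $X_{S_l}$. Then
$$E\big[W_T(E,\ S_l\cap P=P_l\ \forall l)\,\big|\,X_P\big]\le CT^{La+s}\prod_lV(P_l)\sup_{t\in[0,T]^L}\Pr\nolimits_t(E).$$
Under $\Pr_t$, each $\mu_l$ is drawn from its posterior given $X_{P_l}$. The set $X_{S_l}$ consists of $X_{P_l}$ and a Poisson$(t_l)$ number of new samples from $B(\cdot|\mu_l)$.

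(c) If $T\ge2$, then $W_T\ge c\prod_lV(S_l)$ for all disjoint sets $S_l$.

(Proof) The prior density of $t$ is
$$c_N(1+|t|/N)^{-Ka}\prod_l\frac{t_l^{a-1}}{\Gamma(a)}.$$
After summing over the labels outside $S$, the likelihood is
$$(1+|t|/N)^{-N}p(X|\phi)\prod_l\prod_{n\in S_l}\frac{t_lB(x_n|\mu_l)}{Np(x_n|\phi)}.$$
Here $(1+|t|/N)^{-N-Ka}=e^{-|t|}(1+o(1))$. By (4), replacing $p(x_n|\phi)$ by $p^*(x_n)$ in the denominators costs a factor between $(1+2\zeta)^{-|S|}$ and $(1+2\zeta)^{|S|}$. The substitution $t\mapsto(1+2\zeta)^{\pm1}t$ absorbs this factor, because $\zeta T\to0$. This proves (a).

For (b), there are at most $N^k/k!$ ways to add $k$ unplanted indices to $P_l$. Each factor $R_{\mu_l}(x_n)$ changes the law of $x_n$ to $B(\cdot|\mu_l)$. For (c), integrate over $t\in[1,2]^L$. (Q.E.D.)

**Lemma 3** Whp, the following hold for all $t\in[0,N]^L$.

(a) $\ell(t,\mu)\le M^3-cNE^*\min(w,w^2)$ for all $\mu$.

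(b) $\ell(t,\mu)\le CM\log M$ for all $\mu$ with coordinates in $[N^{-2},1-N^{-2}]$.

(Proof) The planted samples contribute $O(M)$, so we may omit them. Rounding $t$ up to integers lowers $\ell$ by at most $L$.

For (a), also round $\mu_{lm}$ and $1-\mu_{lm}$ up to multiples of $N^{-3}$. This gives at most $e^{CM^2}$ functions $w'\ge w$ with $NE^*w'\le|t|+L+1$. Since $1+y/2-\sqrt{1+y}\ge c\min(y,y^2)$,
$$E\exp\tfrac12\Big\{\sum_{n\notin P}\log(1+w'(x_n))-NE^*w'\Big\}\le\exp\{-cNE^*\min(w',w'^2)\}.$$
A union bound proves (a).

For (b), choose a grid in $[N^{-2},1-N^{-2}]$ on which $v$ and $1-v$ change by factors of at most $1+1/(3M)$ between neighbors. It needs at most $M^3$ points. Round the coordinates of $\mu$ independently and without bias to neighboring grid points, obtaining $\mu'$ and $w'$.

For each $x$, the ratio $w'(x)/w(x)$ has mean $1$ and lies in $[1/2,3/2]$. By concavity,
$$2E\log(1+w'/2)\ge\log(1+w/4)+\log(1+3w/4)\ge\log(1+w).$$
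Thus $\ell(t,\mu)\le2\max_{\mu'}\ell(t/2,\mu')$. There are $e^{O(M\log M)}$ pairs $(t,\mu')$, so $Ee^\ell\le1$ and a union bound prove (b). (Q.E.D.)

**Lemma 4** Draw $\mu^\circ$ from $\mathrm{Beta}(b_0,b_0)^{\otimes M}$, and draw a set $S'$ of $k\ge1$ samples from $B(\cdot|\mu^\circ)$. For every $\epsilon>0$ there is $c>0$ such that, for large $N$ and uniformly in $k$,
$$\big|\log V(S')-kM\{D_k(b_0,b)-1/\kappa\}\big|\le\epsilon kM\tag{8}$$
with probability at least $1-e^{-cM}$. If $b_0=b$, then with the same probability a given sample $x$ satisfies
$$|\log R_{\mu^\circ}(x)-MD_\infty|\le\epsilon M.\tag{9}$$

(Proof) Each sample is marginally uniform on $\{0,1\}^M$, and $\log p^*(x)=\max_j\log B(x|\mu_j^*)+O(1)$. The variable
$$Y(x)=\max_j|\log B(x|\mu_j^*)-E\log B(x|\mu^*_j)|$$
satisfies $Ee^{yY}\le2K_0e^{Cy^2M}$ for $y>0$. By Jensen's inequality, so does its average over the $k$ samples. Hence $k^{-1}\log p^*(X_{S'})$ is within $\epsilon M/3$ of $-MH^*$, except with probability $e^{-cM}$.

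The $M$ columns of $X_{S'}$ are independent with law $m_{b_0}$. Since $m_b\ge c4^{-k}$, the function $k^{-1}\log m_b$ is bounded uniformly in $k$. Hoeffding's inequality gives (8).

Finally, $\log B(x|\mu^\circ)$ is a sum of $M$ independent identically distributed terms with mean $\psi(b+1)-\psi(2b+1)$ and finite exponential moments near zero. This gives (9). (Q.E.D.)

Under (G), fix $\epsilon_0>0$ such that $|D_k-1/\kappa|\ge(2s+4)\epsilon_0$ for all $k\le\infty$. Call a configuration *typical* if every nonempty $S_l$ satisfies (8) and each of its samples satisfies (9), with $b_0=b$, $\mu^\circ=\mu_l$ and $\epsilon=\epsilon_0$. In a typical configuration,
$$V(S_l)\le e^{-\epsilon_0M}\ \text{ if }1\le|S_l|\le n_*,\qquad V(S_l)\ge e^{\epsilon_0M}\ \text{ if }|S_l|>n_*.\tag{10}$$

### A.4 Proof of Theorem 2 and of Theorem 4(1)

In this section there are no planted samples.

*The detection boundary.* Let $\kappa<\infty$. For a single component, put
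$$J(t_l,\mu_l)=t_l\,E_{x\sim B(\cdot|\mu_l)}\min\{1,t_lR_{\mu_l}(x)/N\},\qquad T_\tau(\mu_l)=\Big\{\frac{N^{|\tau|}}{\prod_mA_\tau(\mu_{lm},u^{(m)})}\Big\}^{1/(1+|\tau|)}.$$
Then $NE^*\min(w,w^2)$ lies between $\max_lJ(t_l,\mu_l)$ and $L^2\sum_lJ(t_l,\mu_l)$. Since $A_\tau\ge1$, we have $T_\tau\le N^{|\tau|/(1+|\tau|)}\le\sqrt N$. We claim that
$$e^{-C\sqrt M}\min_\tau(t_l/T_\tau)^{1+|\tau|}\le J(t_l,\mu_l)\le C\min_\tau(t_l/T_\tau)^{1+|\tau|}.\tag{11}$$

Put $Y_0=0$, $\tau_0=1-|\tau|$, and $Y_j=\log\{t_lB(x|\mu_l)/(NB(x|\mu_j^*))\}$. Up to constant factors, $J=t_lEe^{\min_{i\ge0}Y_i}$. Moreover
$$t_lEe^{\tau\cdot Y}=(t_l/T_\tau)^{1+|\tau|}.$$
This gives the upper bound in (11).

For the lower bound, let $\tau$ minimize $Ee^{\tau\cdot Y}$ over the simplex. Let $\tilde E$ denote expectation under the law tilted by $e^{\tau\cdot Y}$. Optimality gives $\tilde EY_i\ge\tilde E\,\tau\cdot Y$ for all $i\ge0$.

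The tilted law is a product law. Its coordinate probabilities are at most $1/\gamma$ times the original ones, and $v\log^2v$ is bounded. Hence each $Y_i$ has variance $O(M)$ under it, uniformly in $\mu_l$. Jensen's inequality now gives
$$Ee^{\min_iY_i}\ge Ee^{\tau\cdot Y}\exp\tilde E(\min_iY_i-\tau\cdot Y)\ge Ee^{\tau\cdot Y}e^{-C\sqrt M},$$
which proves (11).

Put $\Lambda(\tau)=a|\tau|/(1+|\tau|)-\kappa I(\tau)$, so that $\max\Lambda=a-\lambda$. Independence of the coordinates under the prior gives $E_{\mu_l}T_\tau^a=N^{\Lambda(\tau)+o(1)}$. The function $\log T_\tau$ is Lipschitz in $\tau$ with constant $C\log N$, uniformly in $\mu_l$. Using finite nets, for every nonempty compact set $\mathcal T$ of values of $\tau$ we get
$$E_{\mu_l}\max_{\tau\in\mathcal T}T_\tau^a=N^{\max_{\mathcal T}\Lambda+o(1)}.\tag{12}$$

*Proof of Theorem 2(1).* By Lemma 3(a), whp the region where some $J(t_l,\mu_l)>M^4$ contributes at most $e^{-M^3}$ to $W_{\sqrt N}$. On the remaining region, (11) gives $t_l\le N^{o(1)}\max_\tau T_\tau(\mu_l)$ for all $l$. By (12), this region has $\sigma$-mass at most $N^{L(a-\lambda)+o(1)}$. Since $Ee^\ell\le1$, whp
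$$W_{\sqrt N}\le N^{L(a-\lambda)+o(1)}.$$

Conversely, let $\tau$ maximize $\Lambda$, and put $G=\{t_l\le N^{-\epsilon}T_\tau(\mu_l)\ \forall l\}$. By (11), $J':=NE^*\min(w,w^2)\to0$ uniformly on $G$. The inequality
$$|\log(1+w)-w1_{\{w\le1\}}|\le\min(w,w^2)$$
gives $E|\ell|\le\sqrt{J'}+2J'\to0$. By Fubini's theorem and Markov's inequality, whp $\ell\ge-1$ on at least half of the $\sigma$-mass of $G$. Hence
$$W_{N^{1/2-\epsilon}}\ge N^{L(a-\lambda-a\epsilon)+o(1)}.$$
Since $\epsilon$ is arbitrary, Lemma 2(a) and (5) give the formula for $F$.

If one $t_l$ is restricted to $t_l\le CN^{1-\lambda/a-\epsilon}$, the upper bound gains a factor $N^{-a\epsilon+o(1)}$. This proves the claim on the weights.

*Proof of Theorem 2(2).* Put $T=\min(\sqrt N,e^{\epsilon M})$ with $\epsilon$ small. We first show that $W_{\sqrt N}-W_T=o_p(1)$. This is trivial for $\kappa=\infty$.

For $\kappa_c<\kappa<\infty$, we have $\Lambda(\tau)\le-c|\tau|$. If $T<t_l\le\sqrt N$ and $J(t_l,\mu_l)\le M^4$, then $t_l\le N^{o(1)}T_\tau$ for some $\tau$ with $|\tau|\ge\epsilon\kappa/2$. By (12), the region where all $J\le M^4$ and some $t_l>T$ has $\sigma$-mass $N^{-c+o(1)}$ at most. The claim follows as in part 1.

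For small $\epsilon$, Lemmas 2(b) and 4 show that the atypical configurations contribute $o_p(1)$ to $W_T$, and that $W_T\le e^{\epsilon_0M/2}$ whp. By Lemma 2(c) and (10), whp no typical configuration has any $|S_l|>n_*$.

It remains to treat fixed sizes $|S_l|=k_l\le n_*$. For any cutoff on $t$ that tends to infinity, their contribution is
$$(1+o(1))\,Y_N\prod_l\frac{\Gamma(a+k_l)}{\Gamma(a)\,k_l!}.$$
Here $Y_N$ is the average of the likelihood ratio $f=N^{|S|}\prod_lV(S_l)$ over all disjoint sets of these sizes. We show that $Y_N\to1$ in $L^1$.

For $S'\subset S$, put
$$f_{S'}=E[f|X_{S'}]=N^{|S'|}\prod_lV(S_l\cap S').$$
Let $\tilde f$ be $f$ times the indicator that $f_{S'}\le N^{|S'|}e^{-cM}$ for every nonempty $S'\subset S$. We have $D_k<1/\kappa$ for $k\le\max_lk_l$. So for small $c$, Lemma 4 gives $E\tilde f\to1=Ef$.

Two truncated terms with disjoint index sets are independent. If their index sets meet in a nonempty set $S'$, conditioning on $X_{S'}$ gives $E\tilde f\tilde f'\le N^{|S'|}e^{-cM}$. The proportion of pairs with an overlap of this size is $O(N^{-|S'|})$. The truncated average therefore has variance $o(1)$, and $Y_N\to1$ in $L^1$.

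Since $\sum_{k\le n}\Gamma(a+k)/(\Gamma(a)k!)=\binom{a+n}n$, Lemma 2(a) and (5) give the limit law of the sizes, together with
$$e^{-F}=c_N\Xi\,\frac{K!}{L!}\binom{a+n_*}{n_*}^L(1+o_p(1)).$$
Section A.5 shows that $e^{-\bar F}=c_N\Xi(1+o_p(1))$, which completes the proof. (Q.E.D.)

*Proof of Theorem 4(1).* Take $L=1$, $b=b_0$ and size $s$. Then $Y_N$ is the likelihood ratio of the planted model against (A). Its convergence to $1$ in $L^1$ used only $D_k<1/\kappa$ for $k\le s$. (Q.E.D.)

### A.5 Proof of Theorem 1 and of Theorem 4(2), (3)

Put $P^\circ=P$ for Theorem 4(2), and $P^\circ=\emptyset$ in the other two cases. Let $V^\circ=V(P^\circ)$. By Lemma 4, $V^\circ\ge1$ whp.

Let $q$ be a VB posterior, and put $\mathcal L=-\bar F(X)-\log(c_N\Xi)$. For every finite partition $(E_i)$ of the space of $(Z,\theta)$, Jensen's inequality gives
$$\mathcal L\le\sum_iq(E_i)\log\frac{Q(E_i)}{q(E_i)}.\tag{13}$$
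The claims below hold whp, on events that do not depend on the choice of $q$.

*Step 1: a trial distribution.* Assign $P^\circ$ to one redundant component. Assign every other sample to the first $K_0$ components with the true label probabilities $r_n^*=p(z_n|x_n,\phi^*)$. For $\phi\in U$, (4) gives
$$\mathrm{KL}\big(r_n^*\|p(z_n|x_n,\phi)\big)\le C\zeta^2(1-\max_jr_{nj}^*).$$
Since $E^*(1-\max_jr_{nj}^*)\le e^{-cM}$, the sum of these bounds is $o_p(1)$.

Optimize $q_2$, restrict the resulting integral over $\theta$ to $\Omega(M)$, and apply Lemma 2(a). We obtain
$$\mathcal L\ge\log V^\circ+\log\frac{\Gamma(a+|P^\circ|)}{\Gamma(a)}-o_p(1).\tag{14}$$

*Step 2: localization of $q$.* By Lemmas 1 and 2, the total mass of $Q$ is at most $e^{C_0M}$, with $C_0$ independent of $\beta$. Take $\beta=4C_0$. Then (13) and (14) give $q(\Omega_0)\ge1/(2K!)$ after relabeling.

Under $q$, the variance of $N\pi_k$ is at most its mean. Hence $N_j\ge cN$ and $N_l\le3T_0$. Each coordinate of $\phi$ then has variance $O(1/N)$, and its mean is within $2M^3/\sqrt N$ of the true value. In particular, $q(\phi\notin U)\le M^{-10}$.

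Using $\psi(y)=\log y+O(1/y)$ for large $y$, the e-step becomes
$$r_{nl}=\frac{w_{nl}}{1+\sum_{l'}w_{nl'}},\qquad w_{nl}=\frac{\rho_{nl}}{\sum_j\rho_{nj}}=\frac{1+O(\zeta)}N\,e^{\psi(a+N_l)}\exp E_q\log R_{\mu_l}(x_n).$$
Normalize the pair $(e^{E_q\log\mu_{lm}},e^{E_q\log(1-\mu_{lm})})$ to $(\tilde\mu_{lm},1-\tilde\mu_{lm})$. Then $\tilde\mu_{lm}\in[N^{-2},1-N^{-2}]$, and
$$w_{nl}=(1+O(\zeta))\frac{\tilde t_lR_{\tilde\mu_l}(x_n)}N,\qquad \tilde t_l\le(a+N_l)\exp\Big(-\frac{cM}{1+N_l}\Big).$$

To verify the bound on $\tilde t_l$, let $b\le y\le y'$ be the two Beta parameters of $\mu_{lm}$. The inequality $\psi'(z)\ge1/z+1/(2z^2)$ gives
$$e^{\psi(y)-\psi(y+y')}\le\frac{ye^{-1/(4y)}}{y+y'}\le\frac{y-c}{y+y'}.$$
The other member of the pair is at most $y'/(y+y')$. So the sum of the pair is at most $1-c/(2b+N_l)$.

*Step 3: the counts are at most $M^C$.* Under both $q_2$ and the prior, $\phi$ is independent of the other parameters. The right side of (2) therefore splits into four parts.

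- The part involving only $\phi$ is (2) for the $K_0$-component model. It is at most $-F_0$.
- The term $NE_q\log(1-\sum_l\pi_l)$ is at most $-\sum_lN_l+O(1)$.
- The term $\sum_n\log(1+\sum_lw_{nl})$ is at most $\ell(t,\tilde\mu)+|t|$ with $t_l=a+N_l+1$, because $\zeta T_0\to0$.
- The negative divergence of the remaining parameters is at most $-\sum_l\mathrm{KL}(q(\mu_l)\|p(\mu_l))$.

By Lemma 3(b), (5) and (14),
$$\sum_l\mathrm{KL}(q(\mu_l)\|p(\mu_l))\le CM\log M.$$
Each $q(\mu_{lm})$ puts mass at least $3/4$ on an interval of length $2(1+N_l)^{-1/2}$. The prior mass of this interval is at most $C(1+N_l)^{-c}$. Hence $\mathrm{KL}(q(\mu_l)\|p(\mu_l))\ge M\{c\log(1+N_l)-C\}$, and so $N_l\le M^C$.

By Markov's inequality, for $T$ equal to a sufficiently large fixed power of $M$,
$$q(\Omega(T))\ge1-M^{-2}.\tag{15}$$

*Step 4: the planted samples.* Call a configuration *proper* if $S\cap P=P^\circ$ and $P^\circ$ is contained in a single $S_l$. By Lemma 4, every improper configuration has
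$$\prod_lV(S_l\cap P)\le e^{-cM}V^\circ.$$
For Theorem 4(3), this follows directly from the hypothesis. For Theorem 4(2), it follows from $s\max(D_{s-1}-1/\kappa,0)<s(D_s-1/\kappa)$.

Lemma 2(b) now gives $W_{2T}\le M^CV^\circ$. It also bounds the contribution of the improper configurations by $e^{-cM}V^\circ$.

Apply (13) to the partition $\Omega(T)\cap E$, $\Omega(T)\setminus E$, $\Omega(T)^c$, and use (14) and (15). For any set $E$ of configurations, even one depending on $q$, we obtain
$$W_{2T}(E)\le e^{-cM}V^\circ\quad\Longrightarrow\quad q(E)\le\frac{C\log M}M.\tag{16}$$
Thus $q$ concentrates on proper configurations. This proves Theorem 4(3).

In the two remaining cases, (G) holds and any planted cluster follows the prior. Divide the bound of Lemma 2(b) for proper configurations by $V^\circ$, average over $X_P$, and apply Lemma 4. Whp, the proper atypical configurations have $W_{2T}$-mass at most $e^{-cM}V^\circ$. By (16), the configuration is proper and typical with $q$-probability $1-O(\log M/M)$.

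*Step 5: using the product form.* Call a pair $(n,l)$ *regular* if
$$|E_q\log R_{\mu_l}(x_n)-MD_\infty|\le2\epsilon_0M.$$
Under $q$, $\mu$ is independent of $Z$, and $\log R_{\mu_l}(x_n)$ has variance at most $M\psi'(b)$. Given that $Z$ uses an irregular pair, the configuration is therefore atypical with probability at least $1/2$. Since the labels are independent,
$$\sum_{(n,l)\text{ irregular}}r_{nl}\le\frac{C\log M}M.\tag{17}$$
We now prove, in two cases, that
$$q(S\ne P^\circ)\le\frac{C\log M}M.\tag{18}$$

*Case $D_\infty>1/\kappa$.* Here $n_*<\infty$, and every regular pair has $w_{nl}\ge e^{\epsilon_0M}$. Let $S^\circ$ be the set of $n$ that belong to a regular pair. Then $|S^\circ|\le2\sum_lN_l\le M^C$. By (17), $q(S\ne S^\circ)\le C\log M/M$.

Consider a proper typical configuration. If $P^\circ\ne\emptyset$ and $S_l\supsetneq P^\circ$, then (8) gives
$$\log\frac{V(S_l)}{V^\circ}\ge M\{D_s-1/\kappa-(2s+1)\epsilon_0\}\ge\epsilon_0M.$$
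If some $S_l$ disjoint from $P^\circ$ has more than $n_*$ elements, then (10) gives $V^\circ V(S_l)\ge e^{\epsilon_0M}V^\circ$. By Lemma 2(c), both possibilities contradict $W_{2T}\le M^CV^\circ$.

So every $S_l$ either equals $P^\circ$ or has at most $n_*$ elements. If $S^\circ\ne P^\circ$, the proper typical configurations with $S=S^\circ$ use boundedly many partitions of $S^\circ$. By (10), their $W_{2T}$-mass is at most $Ce^{-\epsilon_0M}V^\circ$. Their $q$-probability tends to one, which contradicts (16). Hence $S^\circ=P^\circ$, and (18) holds.

*Case $D_\infty<1/\kappa$.* This case arises only in Theorem 1. Every regular pair has $w_{nl}\le e^{-\epsilon_0M}$. Apply Lemma 3(b) to the single component $(M^3\tilde t_l,\tilde\mu_l)$:
$$\sum_n\log\{1+M^3\tilde t_lR_{\tilde\mu_l}(x_n)/N\}\le M^3\tilde t_l+CM\log M.$$
On regular pairs, the logarithm is linear up to a factor $1+O(e^{-cM})$. Combining this with $r_{nl}\le w_{nl}$, $\tilde t_l\le M^C$ and (17), we get
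$$N_l\le\tilde t_l+\frac{C\log M}M\le(a+N_l)e^{-cM/(1+N_l)}+\frac{C\log M}M.$$
If $N_l>\sqrt M$, the right side is at most $N_l-c\sqrt M$, which is impossible. Hence $N_l\le\sqrt M$, and the same inequality gives $N_l\le C\log M/M$. This proves (18).

*Step 6: conclusion.* For Theorem 4(2), we have shown that, with $q$-probability $1-o(1)$, $S=P$ and all samples of $P$ have the same label. These $s\ge2$ labels are independent under $q$. So the common label takes one fixed value with probability $1-o(1)$. By independence and (18), $\sum_{n\notin P}\sum_lr_{nl}\to0$. This proves Theorem 4(2).

For Theorem 1, (18) likewise gives $\sum_lN_l\to0$. Apply (13) to the three sets
$$\Omega(T)\cap\{S=\emptyset\},\qquad\Omega(T)\cap\{S\ne\emptyset\},\qquad\Omega(T)^c.$$
Their $Q$-masses are $1+o(1)$, at most $M^C$, and at most $e^{C_0M}$. Their $q$-probabilities are $1-o(1)$, $O(\log M/M)$, and at most $M^{-2}$. Hence $\mathcal L\le o(1)$.

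Together with (14), this gives $e^{-\bar F}=c_N\Xi(1+o_p(1))$. The first identity in (5) now yields Theorem 1. (Q.E.D.)
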